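\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algpseudocode,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\II}{\mathbf{I}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\tstar}{{\theta_\star}}
\newcommand{\that}{\hat\theta}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Likelihood Ratio Confidence Sets\\ without the Condition Number}
\author{Claude}
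\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential decision-making needs confidence sets that are valid at all times and provably small. For generalized linear models, Emmenegger, Mutn\'y and Krause bounded the Bregman radius of likelihood ratio confidence sets by an information gain times the condition number $L/\mu$ of the log-partition function. In logistic regression this multiplier is exponential in the parameter norm bound $B$, and self-concordance arguments reduce it to order $B$. We show that a universal constant suffices. For the same sets, with adaptive covariates in any Hilbert space, the radius is at most twice the likelihood threshold plus $O(\gamma_t+MB\sqrt{\gamma_t}+(1+MB)\log(e/\delta))$. Here $\gamma_t$ is the information gain of the Fisher information at the true parameter, $M=1$ for logistic and Poisson regression, and $M=2\sqrt L$ for every globally $L$-smooth family. A lower bound, valid for all confidence sets, shows that none of these terms can be improved for logistic regression. The proof rests on a martingale inequality with a Huber offset, obtained from a new variant of Follow-the-Regularized-Leader. The same algorithm gives an estimator sequence whose regret is also free of the condition number.
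\end{abstract}

\section{Introduction}

A learner who chooses covariates $x_s$ in response to earlier observations needs to know which values of the parameter $\tstar$ remain plausible. Sequential likelihood ratios answer this question for any well-specified model: a parameter is kept as long as its likelihood is not much below that of a running sequence of estimators. Coverage is then automatic. The performance of a decision rule, however, depends on the \emph{size} of the set, which requires a separate analysis.

\citet{emk} gave such an analysis for generalized linear models (GLMs) with parameters of norm at most $B$ and a log-partition function $A$ with $\mu\le A''\le L$. Their main result (Theorem~3 there) states that, with probability $1-\delta$, at all times every member $\theta$ of the level $1-\alpha$ set satisfies\footnote{We quote the inequality obtained in their proof. Their statement has $\alpha$ and $\delta$ interchanged.}
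\begin{equation}\label{eq:source}
D_{Z_t^\nu}(\theta,\tstar)\le \frac{4L}{\mu}\Big(\Gamma_t^\nu+\nu B^2+\log\frac1\delta\Big)+2\log\frac1\alpha+2\calR_t .
\end{equation}
The left side is a regularized cumulative Kullback--Leibler divergence, $\Gamma_t^\nu$ is an information gain, and $\calR_t$ is the regret of the estimators. Definitions follow in Sections~\ref{sec:method} and~\ref{sec:theory}.

For logistic regression $L/\mu$ is of order $e^B$. The best remedy we know of in the literature compares the divergence with a quadratic form by self-concordance \citep{abeille,lee-a}, which leaves a multiplier of order $B$. We remove this multiplier too, so that $B$ enters only through additive terms (Table~\ref{tb:rates}). At fixed $\delta$, these terms do not affect the order of the radius as long as $B^2\lesssim d\log t$.

\begin{table}[t]
\centering
\caption{Order of the Bregman radius for logistic regression in $\R^d$ with $B\ge1$. The upper bounds omit the common term $\log(1/\alpha)+\calR_t$ and factors of $B$ inside logarithms.}\label{tb:rates}
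\smallskip
\begin{tabular}{ll}
\toprule
\citet{emk} & $e^B\,(d\log t+\log(1/\delta))$\\
Self-concordance, as in \citet{lee-a} & $B\,(d\log t+\log(1/\delta))$\\
Theorem~\ref{thm:main} & $d\log t+B\sqrt{d\log t}+B\log(1/\delta)$\\
Lower bound for any confidence set (Theorem~\ref{thm:lower}) & $d+B\sqrt d+B\log(1/\delta)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions}
\textbf{Firstly}, we prove a radius bound with a universal constant in place of $L/\mu$ (Theorem~\ref{thm:main}). It applies to the unmodified sets, for all weights and estimators, and it is dimension-free. \textbf{Secondly}, we show that its additive terms are necessary for every confidence set (Theorem~\ref{thm:lower}). \textbf{Thirdly}, we construct an estimator sequence for which the remaining term $\calR_t$ is also free of $L/\mu$ (Theorem~\ref{thm:regret}). \textbf{Finally}, we apply these results to bandits. For Gaussian rewards this closes, up to constants, the gap to \citet{ay} that \citet{emk} left open.

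\section{The Likelihood Method}\label{sec:method}

Let $(\calF_s)$ be a filtration. The covariate $x_s$, a weight $w_s\in[0,1]$ and an estimator $\that_s$ are $\calF_{s-1}$-measurable. The observation $y_s$ is $\calF_s$-measurable, with conditional density $p_\tstar(\cdot\mid x_s)$ given $\calF_{s-1}$, where $\tstar\in\Theta$. The weighted likelihood ratio (LR) confidence set of \citet{emk} is
\[
\calC_t=\Big\{\theta\in\Theta\;\Big|\;\prod_{s=1}^t\frac{p^{w_s}_{\that_s}(y_s\mid x_s)}{p^{w_s}_{\theta}(y_s\mid x_s)}\le\frac1\alpha\Big\}.
\]
We use Ville's inequality throughout: a non-negative supermartingale started at $1$ ever exceeds $1/\alpha$ with probability at most $\alpha$. By Jensen's inequality the product above is such a supermartingale at $\theta=\tstar$, so $\Prob(\exists t:\tstar\notin\calC_t)\le\alpha$.

To separate the shape of the set from the quality of the estimators, put
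\[
\Lambda_t(\theta)=\sum_{s=1}^t w_s\log\frac{p_\tstar(y_s\mid x_s)}{p_\theta(y_s\mid x_s)},\qquad
\calR_t=\sum_{s=1}^t w_s\log\frac{p_\tstar(y_s\mid x_s)}{p_{\that_s}(y_s\mid x_s)} .
\]
Then $\calR_t$ is the regret of the estimators against $\tstar$, and
\begin{equation}\label{eq:level}
\calC_t=\{\theta\in\Theta\mid\Lambda_t(\theta)\le\log(1/\alpha)+\calR_t\}.
\end{equation}
Section~\ref{sec:geometry} bounds the sublevel sets of $\Lambda_t$, and Section~\ref{sec:online} bounds $\calR_t$. The letters $C$ and $c$ denote positive universal constants, which may change between occurrences.

\section{Theory: Linear Models}\label{sec:theory}

\subsection{Generalized Linear Models}

Let $\calH$ be a separable Hilbert space. Covariates lie in a subset $\mathcal X$ of its unit ball, and $\Theta$ is a closed convex subset of the ball of radius $B$ around the origin. With respect to a base measure, the model has densities
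\[
p_\theta(y\mid x)=\exp\big(T(y)\inner{x}{\theta}-A(\inner{x}{\theta})\big).
\]
All values $\inner x\theta$ lie in a compact interval $\calZ$ in the interior of the domain of $A$, and $0<\mu\le A''\le L$ on $\calZ$. Our bounds depend on how fast $A''$ changes, rather than on its range.

\begin{definition}
A number $M>0$ is a \emph{curvature rate} if, for all $z\in\calZ$ and $|u|\le1/M$, the point $z+u$ is interior to the domain of $A$ and $e^{-1}\le A''(z+u)/A''(z)\le e$.
\end{definition}

A curvature rate always exists, by uniform continuity, and we fix one. Any $M$ with $|A'''|\le MA''$ on $\R$ qualifies. Thus $M=1$ works for logistic and Poisson regression, and every $M>0$ works for Gaussian regression. The regret analysis in the main text of \citet{emk} assumes that $A$ is globally $L$-smooth. For a log-partition function, this already implies self-concordance.

\begin{lemma}[Smoothness controls the curvature rate]\label{lem:smooth}
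If $A''\le L$ on $\R$, then $|A'''|\le2\sqrt L\,A''$, so $2\sqrt L$ is a curvature rate. If $A''\le L$ holds within distance $\rho$ of $\calZ$, then $2\sqrt L+2\rho^{-1}\log(eL/\mu)$ is a curvature rate.
\end{lemma}

The constant $2\sqrt L$ is sharp for the Bernoulli family. The proof is in App.~\ref{app:smooth}.

\subsection{Geometry and Concentration}\label{sec:geometry}

Write $D_f(a,b)=f(a)-f(b)-\inner{\nabla f(b)}{a-b}$ and $Z_t^\nu(\theta)=\sum_{s\le t}w_sA(\inner{x_s}\theta)+\frac\nu2\norm\theta^2$. We measure size by
\[
D_t(\theta)=D_{Z_t^0}(\theta,\tstar)=\sum_{s=1}^tw_s\,\mathrm{KL}\big(p_\tstar(\cdot\mid x_s)\,\|\,p_\theta(\cdot\mid x_s)\big).
\]
The regularized divergence in \eqref{eq:source} exceeds $D_t(\theta)$ by at most $2\nu B^2$. Let $v_s^\star=A''(\inner{x_s}\tstar)$, and define the \emph{Fisher information gain}
\[
\gamma_t^\lambda=\log\det\Big(\II+\frac1\lambda\sum_{s=1}^tw_sv_s^\star\,x_s\otimes x_s\Big).
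\]
In $\R^d$ it is at most $d\log(1+Lt/(\lambda d))$. For $\delta\in(0,1)$ we abbreviate $\ell=\log(e/\delta)$.

\begin{theorem}[Bregman radius]\label{thm:main}
Let $\lambda\ge M^2$ and $\xi_t=\gamma_t^\lambda+\ell$. With probability at least $1-\delta$, for all $t\ge1$ and $\theta\in\Theta$,
\begin{equation}\label{eq:main}
D_t(\theta)\le2\Lambda_t(\theta)+C\Big(\xi_t+\norm{\theta-\tstar}\big(\sqrt{\lambda\xi_t}+M\ell\big)\Big).
\end{equation}
In particular, every $\theta\in\calC_t$ satisfies
\begin{equation}\label{eq:radius}
D_t(\theta)\le C\big(\xi_t+B\sqrt{\lambda\xi_t}+MB\ell\big)+2\log\frac1\alpha+2\calR_t .
\end{equation}
\end{theorem}

For $\lambda=M^2$ the bracket in \eqref{eq:radius} is of order $\gamma_t^\lambda+MB\sqrt{\gamma_t^\lambda}+(1+MB)\ell$. Under global smoothness we may take $M=2\sqrt L$, and $\mu$ disappears. Neither $\lambda$ nor $M$ is used to construct the sets.

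Inequality \eqref{eq:main} applies to any likelihood level set. For example, the sets of \citet{lee-b} for logistic regression in $\R^d$ have threshold $\log(1/\alpha)+O(d\log(e+Bt/d))$. Their radius therefore has the order shown in the third row of Table~\ref{tb:rates}.

The theorem follows from a martingale inequality. Define the Huber function
\[
h(z)=h_M(z)=\begin{cases}z^2/2,&|z|\le1/M,\\ |z|/M-1/(2M^2),&|z|>1/M.\end{cases}
\]

\begin{theorem}[Huber offset inequality]\label{thm:offset}
Let $x_s\in\calH$ with $\norm{x_s}\le1$ and $v_s\ge0$ be predictable, and let $\epsilon_s$ be adapted with
\begin{equation}\label{eq:subexp}
\log\E[e^{p\epsilon_s}\mid\calF_{s-1}]\le v_sp^2/2\qquad\text{for all }|p|\le1/M .
\end{equation}
Let $\lambda\ge M^2$, $\eta\in(0,1]$ and $\bar\xi_t=\log\det(\II+\lambda^{-1}\sum_{s\le t}v_sx_s\otimes x_s)+\ell$. With probability at least $1-\delta$, for all $t\ge1$ and $u\in\calH$,
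\[
\sum_{s=1}^t\epsilon_s\inner{x_s}u\le\eta\sum_{s=1}^tv_sh(\inner{x_s}u)+\frac C\eta\Big(\bar\xi_t+\norm u\big(\sqrt{\lambda\bar\xi_t}+M\ell\big)\Big).
\]
\end{theorem}

Self-normalized inequalities have $z^2/2$ in place of $h(z)$, and this difference is what costs them the factor $B$. Consider logistic regression with $\tstar=0$, and suppose that $n$ observations at one unit covariate $x$ all equal $1$. They contribute only $n$ to the squared self-normalized score. Yet on these observations $\theta=Bx$ is more likely than $\tstar$, and its divergence is of order $nB$. An ellipsoidal bound with squared radius $\xi_t$ permits this for $n\approx\xi_t$. Theorem~\ref{thm:offset} rules it out because its offset grows only linearly. Both theorems are proved in App.~\ref{app:main}.

The additive terms in \eqref{eq:radius} cannot be avoided by choosing a different confidence set.

\begin{theorem}[Lower bound]\label{thm:lower}
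Consider logistic regression with $w_s\equiv1$ and $M=1$, where $\Theta$ is the ball of radius $B\ge1$ in $\R^d$. Let $\alpha,\delta\le1/20$ and $\Xi=d+B\sqrt d+B\ell$. There are a fixed design $x_1,\dots,x_t$ and a $\lambda\ge1$ such that:
\begin{enumerate}
\item[(i)] $\xi_t+B\sqrt{\lambda\xi_t}+B\ell\le C\,\Xi$ for every $\tstar\in\Theta$;
\item[(ii)] for every confidence set with coverage $1-\alpha$ on $\Theta$, there is a $\tstar\in\Theta$ under which, with probability greater than $\delta$, the set contains a point $\theta$ with $D_t(\theta)\ge c\,\Xi$.
\end{enumerate}
\end{theorem}

The proof is in App.~\ref{app:lower}. The two terms involving $B$ are attained at $\tstar=0$, where the estimators $\that_s\equiv0$ have zero regret. Hence they cannot be absorbed into $\calR_t$.

If $L/\mu$ is small and $MB$ is large, \eqref{eq:source} can still be better than \eqref{eq:radius}. An elementary argument covers this regime. Let $\calH=\R^d$, let $A$ be finite on $\R$, and let $\tilde\theta_t$ minimize $\Lambda_t+\frac\nu2\norm\cdot^2$ over $\R^d$, where $\nu>0$. The Bregman information gain of \citet{chowdhury}, which appears in \eqref{eq:source}, is
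\[
\Gamma_t^\nu=\log\int e^{-\nu\norm\theta^2/2}\,\mathrm d\theta-\log\int e^{-D_{Z_t^\nu}(\theta,\tilde\theta_t)}\,\mathrm d\theta .
\]

\begin{proposition}\label{prop:sqrt}
In this setting let $\zeta_t=\Gamma_t^\nu+\frac\nu2B^2+\log\frac1\delta$ and $\rho_t=\calR_t+\frac\nu2B^2+\log\frac1\alpha$. With probability at least $1-\delta$, for all $t\ge1$ and $\theta\in\calC_t$,
\[
D_{Z_t^\nu}(\theta,\tstar)\le\rho_t+2\sqrt{L/\mu}\,\Big(\zeta_t+\sqrt{\zeta_t(\zeta_t+\rho_t)}\Big).
\]
The right side never exceeds that of \eqref{eq:source}.
\end{proposition}

\subsection{Online Optimization in GLMs: FTRL with Retirement}\label{sec:online}

It remains to control $\calR_t$. For Follow-the-Regularized-Leader (FTRL), Theorem~4 of \citet{emk} multiplies their information gain by a factor of order $\frac L\mu(1+LB^2)$. The difficulty is that an old observation stops providing curvature once its fitted value has drifted far away.

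Algorithm~\ref{alg:ftrl} keeps track of this drift. Each observation contributes a Huber regularizer centered at the prediction made for it. When the fitted value has moved by more than $1/(2M)$, the regularizer is \emph{retired}: it is replaced permanently by its linearization. Retirement loses curvature, but it also creates slack in the regret bound. The slack pays for the loss as soon as the ridge parameter exceeds a constant times $M^2$, regardless of the dimension.

\begin{algorithm}[ht]
\caption{FTRL with Retirement}\label{alg:ftrl}
\begin{algorithmic}[1]
\State \textbf{Input:} closed convex $K\subset\calH$, $M>0$, $\lambda_0>0$. Set $G_0=\frac{\lambda_0}2\norm\cdot^2$ and $\calU_0=\emptyset$.
\For{$t=1,2,\dots$}
\State Receive a differentiable convex $m_t$ and play $\that_t=\arg\min_{K}(G_{t-1}+m_t)$.
\State $\calU_t=\{s\in\calU_{t-1}:|\inner{x_s}{\that_t-\that_s}|\le1/(2M)\}\cup\{t\}$. \Comment{Active rounds}
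\State Form $G'_{t-1}$ from $G_{t-1}$ by linearizing each $\psi_s$, $s\in\calU_{t-1}\setminus\calU_t$, at $\that_t$.
\State Receive $x_t$ and $a_t\ge0$, and set $\psi_t(\theta)=a_th(\inner{x_t}{\theta-\that_t})$.
\State Receive $g_t\in\R$, and set $G_t=G'_{t-1}+m_t+\psi_t+g_t\inner{x_t}\cdot$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret of the estimators]\label{thm:regret}
Let $\lambda\ge\max\{L,M^2\}$. Run Algorithm~\ref{alg:ftrl} with $K=\Theta$, $\lambda_0=2^{15}\lambda$, $m_t=0$,
\[
a_t=\frac{w_t}{96}A''(\inner{x_t}{\that_t}),\qquad g_t=\frac{w_t}4\big(A'(\inner{x_t}{\that_t})-T(y_t)\big).
\]
With probability at least $1-\delta$, for all $t\ge1$,
\[
\calR_t\le C\beta_t,\qquad\text{where }\ \beta_t=\gamma_t^\lambda+\lambda B^2+(1+MB)\ell .
\]
\end{theorem}

The proof is in App.~\ref{app:regret}. For a globally smooth family, Theorems~\ref{thm:main} and~\ref{thm:regret} with $\lambda=M^2=4L$ give, with probability $1-2\delta$ and for all $t$,
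\[
\sup_{\theta\in\calC_t}D_t(\theta)\le C\big(\gamma_t^{\lambda}+LB^2+(1+\sqrt LB)\ell\big)+2\log(1/\alpha).
\]
Without weights, a term $LB^2$ in the regret is unavoidable: in the Gaussian model with $\norm{x_1}=1$, the first prediction has expected regret at least $LB^2/2$ under one of $\tstar=\pm Bx_1$. When $\Theta$ is a centered ball, $\that_t$ lies in the span of the past covariates, so each step is a finite-dimensional convex program.

\section{Application: Linear and Kernelized Bandits}\label{sec:bandits}

Let $\mathcal X$ be finite, and let the reward be $T(y_s)$. The Upper Confidence Bound rule plays an $x_s$ that maximizes $\max_{\theta\in\calC_{s-1}}\inner x\theta$, with $\calC_0=\Theta$. Let $x_\star$ be an optimal action and $v_\star=A''(\inner{x_\star}\tstar)$. The pseudo-regret is $\mathfrak R_t=\sum_{s\le t}[A'(\inner{x_\star}\tstar)-A'(\inner{x_s}\tstar)]$.

\begin{corollary}\label{cor:bandit}
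Use $w_s\equiv1$, $\alpha=\delta$ and the estimators of Theorem~\ref{thm:regret}. With probability at least $1-3\delta$, for all $t\ge1$,
\[
\mathfrak R_t\le C\sqrt{v_\star t\,\gamma_t^\lambda\beta_t}+C\,\frac L\mu\,BM^2(1+MB)\,\gamma_t^\lambda\beta_t .
\]
The second term can be omitted if $2MB\le1$.
\end{corollary}

The proof is in App.~\ref{app:bandit}. For Gaussian noise with variance $\sigma^2$ we have $T(y)=y/\sigma^2$ and $L=v_\star=\sigma^{-2}$, and we may take $M=\min\{1/(2B),\sqrt\lambda\}$. In the units of $y$, the regret is then at most
\[
C\sqrt{t\gamma_t^\lambda}\,\Big(\sigma\sqrt{\gamma_t^\lambda+\ell}+\sigma\sqrt\lambda\,B\Big)\qquad\text{for any }\lambda\ge\sigma^{-2}.
\]
This is the order of the bound of \citet{ay}. Theorem~6 of \citet{emk} has an additional term $B\sqrt{\gamma_t^\lambda}$ in the bracket, which they suggested reweighting might remove. Changing the estimator suffices.

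For kernelized logistic bandits, the bounds of \citet{metelli} and \citet{akhavan} multiply the leading term by a polynomial in $B$, whereas here $B$ enters $\beta_t$ additively. In finite dimension \citet{lee-b} already avoid such a factor, and we claim no improvement on their bandit regret.

\section{Related Work and Conclusion}

\paragraph{Related Work}
Confidence sequences built from running estimators go back to \citet{robbins}; see also \citet{wasserman}. Much recent work concerns the \emph{threshold} at which a likelihood level set becomes valid \citep{lee-b,kirschner,clerico,chardon}. Theorem~\ref{thm:main} turns any such threshold into a radius around $\tstar$. Another line of work bounds the score in an ellipsoidal norm, in finite dimension \citep{faury} and in Hilbert spaces \citep{akhavan,metelli,martinez,janz}. Section~\ref{sec:geometry} explains why such bounds do not yield Theorem~\ref{thm:main}. The use of self-concordance in logistic regression is due to \citet{bach}, and \citet{liu} derive self-concordance of exponential families from tail conditions. With arbitrary labels, predictors in $\Theta$ that do not see $x_t$ cannot have logistic regret $\mathrm{poly}(B)\log t$ \citep{hkl}, although improper predictors can \citep{foster}. Theorem~\ref{thm:regret} avoids this obstruction because the model is well-specified.

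Our proofs borrow several ideas. Deriving martingale inequalities from regret bounds follows \citet{rs}, and offset processes were studied by \citet{liang}. The analysis of FTRL with proximal and composite terms \citep{mcmahan} and the log-determinant potential \citep{hak} are standard. Retirement was suggested by the freezing of constraints in the discrepancy algorithm of \citet{lovett}.

\paragraph{Conclusion}
The Bregman radius of LR confidence sets is a constant multiple of the Fisher information gain, plus additive terms that no confidence set can avoid. Our constants are large and not optimized. The constant in Theorem~\ref{thm:main} does not affect the sets, but those in Theorem~\ref{thm:regret} do enter the estimator. We have not determined whether plain regularized maximum likelihood satisfies Theorem~\ref{thm:regret}, or whether the factor $\sqrt{\log t}$ in the term $B\sqrt{d\log t}$ is necessary.

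\appendix

\section{Proof of Lemma~\ref{lem:smooth} (Curvature Rate)}\label{app:smooth}

Let $X$ be the centered sufficient statistic at natural parameter $z$. Then $\E X^2=A''$, $\E X^3=A'''$ and $\E X^4=A''''+3(A'')^2$. Expanding $\E(X^2-A''-XA'''/A'')^2\ge0$ gives Pearson's classical skewness--kurtosis inequality, $A''''+2(A'')^2\ge(A''')^2/A''$. For $\phi=\log A''$ it reads $\phi''\ge-2A''$. The function $\mathcal E=(\phi')^2+4A''$ has derivative $2\phi'(\phi''+2A'')$, so it is non-decreasing wherever $\phi'>0$.

Suppose that $A''\le L$ on $[z-r,z+r]$ and $\phi'(z)=2\sqrt L+b$ with $b>0$. To the right of $z$, as long as $\phi'$ stays positive, we have $(\phi')^2\ge\mathcal E(z)-4L\ge b^2$. By continuity $\phi'\ge b$ on $[z,z+r]$, and hence $br\le\log(L/A''(z))$. Negative slopes are handled by reflection, so
\[
|\phi'(z)|\le2\sqrt L+r^{-1}\log(L/A''(z)).
\]
Letting $r\to\infty$ proves the first claim.

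For the second, let $M$ be the stated value, so that $1/M\le\rho/2$. By the display with $r=\rho/2$, we have $|\phi'|\le M$ at every point within $1/M$ of $\calZ$ where $A''\ge\mu/e$. Starting from $z\in\calZ$, the function $\phi$ therefore cannot change by $1$ over a distance shorter than $1/M$. \qed

\section{FTRL with Retirement: Technical Lemmas}\label{app:lemmas}

In this section $K$ lies in the ball of radius $r$ around the origin, and $\norm{x_s}\le1$.

\subsection{Technical Lemmas I: The Huber Function}

The function $h$ is even and convex, and $h(2z)\le4h(z)$. From this and its definition,
\begin{equation}\label{eq:huber}
\frac{z^2}{2(1+M|z|)}\le h(z),\qquad h(y+z)\le2h(y)+2h(z),\qquad h(\tau z)\le\tau h(z)\ \text{ for }\tau\in[0,1].
\end{equation}

\begin{lemma}\label{lem:huber}
Let $y,z\in\R$.
\begin{enumerate}
\item[(a)] If $|z|\le1/(2M)$, then $D_h(z+y,z)\ge y^2/(2+4M|y|)$.
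\item[(b)] If $|z|>1/(2M)$, then $h(z)+h'(z)(y-z)\le2h(y)-1/(16M^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $h''=1$ at distance less than $1/(2M)$ from $z$, so $D_h(z+y,z)\ge h_{2M}(y)$. Now use the first inequality of \eqref{eq:huber} with $2M$ in place of $M$.

(b) Put $b=h'(z)$, so that $|b|>1/(2M)$. On both branches of $h$ the tangent at $z$ is $y\mapsto by-b^2/2$, and it lies below $h$. Therefore
\[
by-\frac{b^2}2=\frac12\Big(2by-\frac{b^2}2\Big)-\frac{b^2}4\le\frac12h(2y)-\frac1{16M^2}\le2h(y)-\frac1{16M^2}.\qedhere
\]
\end{proof}

\subsection{Technical Lemmas II: Regret and Elliptical Potential}

For a run of Algorithm~\ref{alg:ftrl}, define the active curvature, the leverage and the retired mass by
\[
H_t=\lambda_0\II+\sum_{s\in\calU_t}a_sx_s\otimes x_s,\qquad q_t=\inner{x_t}{H_t^{-1}x_t},\qquad F_t=\sum_{s\le t,\ s\notin\calU_t}a_s .
\]
Note that $q_t\le1/\lambda_0$, and that $a_tq_t<1$ because $t\in\calU_t$. Let $P_t=G'_{t-1}+m_t+\psi_t$ and
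\[
\omega_t(g)=\sup_{\theta\in K}\big\{g\inner{x_t}{\that_t-\theta}-P_t(\theta)+P_t(\that_t)\big\}.
\]
The function $\omega_t$ is convex and non-negative, and it is determined before $g_t$ is received.

\begin{lemma}[Stability]\label{lem:stability}
For all $g\in\R$,
\[
\omega_t(g)\le\min\Big\{\frac{g^2}{2\lambda_0},\ \ 2r|g|,\ \ 2(1+Mr)q_tg^2,\ \ q_tg^2\Big(1+\frac{4M^2q_tg^2}{\lambda_0}\Big)\Big\}.
\]
\end{lemma}

\begin{proof}
The convex functions $P_t$ and $G_{t-1}+m_t$ have the same value and gradient at $\that_t$. First-order optimality thus gives $P_t(\theta)-P_t(\that_t)\ge D_{P_t}(\theta,\that_t)$ for $\theta\in K$. If $x_t=0$, then $\omega_t=0$, so assume $q_t>0$.

Put $n=\norm{\theta-\that_t}\le2r$ and $y=|\inner{x_t}{\theta-\that_t}|\le n$. Lemma~\ref{lem:huber}(a) applies to every $s\in\calU_t$, so $D_{P_t}(\theta,\that_t)\ge\norm{\theta-\that_t}_{H_t}^2/(2+4Mn)$. By Cauchy--Schwarz and $\lambda_0$-strong convexity,
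\[
P_t(\theta)-P_t(\that_t)\ge\max\Big\{\frac{\lambda_0n^2}2,\ \frac{y^2}{2q_t(1+2Mn)}\Big\}.
\]
The first entry of the maximum gives the first bound, and $y\le2r$ gives the second. The second entry, with $n\le2r$, gives the third. For the fourth, replace the maximum by the average and maximize over $y\in\R$. This leaves $q_tg^2(1+2Mn)-\lambda_0n^2/4$, whose maximum over $n$ is the stated bound.
\end{proof}

\begin{lemma}[Regret and potential]\label{lem:ftrl}
For all $t\ge1$ and $u\in K$,
\begin{multline}\label{eq:ftrl}
\sum_{s=1}^t\big[m_s(\that_s)-m_s(u)+g_s\inner{x_s}{\that_s-u}\big]\\
\le\frac{\lambda_0r^2}2+2\sum_{s=1}^ta_sh(\inner{x_s}{\that_s-u})+\sum_{s=1}^t\omega_s(g_s)-\frac{F_t}{16M^2}.
\end{multline}
Moreover, for every $N\subset\{1,\dots,t\}$,
\begin{equation}\label{eq:potential}
\sum_{s\in N}a_sq_s\le\log\det\Big(\II+\frac1{\lambda_0}\sum_{s\in N}a_sx_s\otimes x_s\Big)+\frac{F_t}{\lambda_0}.
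\end{equation}
\end{lemma}

\begin{proof}
By the definition of $\omega_s$,
\begin{align*}
\min_KG_s&=P_s(\that_s)+g_s\inner{x_s}{\that_s}-\omega_s(g_s)\\
&\ge\min_KG_{s-1}+m_s(\that_s)+g_s\inner{x_s}{\that_s}-\omega_s(g_s).
\end{align*}
Sum over $s$ and use $\min_KG_0\ge0$ and $\min_KG_t\le G_t(u)$. The value $G_t(u)$ consists of $\frac{\lambda_0}2\norm u^2$, the terms $m_s(u)+g_s\inner{x_s}u$, and one regularizer for each round. An active regularizer contributes $\psi_s(u)\le2\psi_s(u)$. By Lemma~\ref{lem:huber}(b), a retired one contributes at most $2\psi_s(u)-a_s/(16M^2)$. This proves \eqref{eq:ftrl}.

For \eqref{eq:potential}, keep the sets $\calU_s$ fixed and set $a_s=0$ for $s\notin N$. This can only increase each $q_s$ and decrease $F_t$, so we may assume $N=\{1,\dots,t\}$. Work in the span of $x_1,\dots,x_t$, and let $H_s^-=H_s-a_sx_s\otimes x_s$. Then
\[
\log\det H_s-\log\det H_s^-=-\log(1-a_sq_s)\ge a_sq_s .
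\]
The matrix $H_{s-1}-H_s^-$ is the sum of the terms retired in round $s$. By concavity of $\log\det$,
\[
\log\det H_{s-1}-\log\det H_s^-\le\operatorname{tr}\big((H_s^-)^{-1}(H_{s-1}-H_s^-)\big)\le(F_s-F_{s-1})/\lambda_0 .
\]
Subtract, sum over $s$, and use $H_t\preceq\lambda_0\II+\sum_{s\le t}a_sx_s\otimes x_s$.
\end{proof}

\subsection{Technical Lemmas III: Supermartingales}

\begin{lemma}\label{lem:moment}
Let $v>0$, and suppose $\log\E e^{p\epsilon}\le vp^2/2$ for $|p|\le1/M$. Then $Y=\min\{\epsilon^2/v,|\epsilon|/M\}$ satisfies $\E[\epsilon^2e^{Y/8}]\le9v$.
\end{lemma}

\begin{proof}
With $b=\max\{\sqrt v,M\}$ we have $\E\cosh(\epsilon/b)-1\le e^{v/(2b^2)}-1\le v/b^2$.

Suppose $v\le M^2$. The inequality $\cosh x-1=8\sinh^2(x/4)\cosh^2(x/4)\ge x^2e^{|x|/2}/8$ gives $\E[\epsilon^2e^{|\epsilon|/(2M)}]\le8v$, which suffices.

Suppose $v>M^2$. The inequality $\cosh x-1\ge x^4/24$ gives $\E\epsilon^4\le24v^2$. The Chernoff bound gives $\Prob(Y\ge y)\le2e^{-y/2}$, and so $\E e^{Y/4}\le3$. By Cauchy--Schwarz, $\E[\epsilon^2e^{Y/8}]\le\sqrt{72}\,v$.
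\end{proof}

\begin{lemma}\label{lem:super}
Run Algorithm~\ref{alg:ftrl} with $\lambda_0\ge64M^2$, predictable $x_s,m_s,a_s$ and adapted $g_s$. Let $(\epsilon_s,v_s)$ satisfy \eqref{eq:subexp} and $v_sq_s\le1$, and let $z_s\in[-r,r]$ be predictable. For any $\ell'>0$, with probability at least $1-e^{-\ell'}$, for all $t$,
\[
\sum_{s=1}^t\big[\epsilon_sz_s+\omega_s(-\epsilon_s)\big]\le\sum_{s=1}^tv_s\Big[\frac{h(z_s)}{32}+9q_s\Big]+64(1+Mr)\ell' .
\]
\end{lemma}

\begin{proof}
Put $p=1/(32(1+Mr))$. Condition on $\calF_{s-1}$, which fixes $q_s$ and the function $\omega_s$, and drop the index. We may assume $v>0$, since otherwise $\epsilon=0$. As $|pz|\le1/M$, \eqref{eq:subexp} and \eqref{eq:huber} give
\[
\log\E e^{p\epsilon z}\le p^2(1+Mr)\,vh(z)=p\,vh(z)/32 .
\]
Let $\omega=\omega_s(-\epsilon)$, and let $Y$ be as in Lemma~\ref{lem:moment}. The second and third bounds of Lemma~\ref{lem:stability}, with $q\le1/v$, give $p\omega\le Y/16$. Since also $q\le1/\lambda_0\le1/(64M^2)$,
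\[
\frac{4M^2q\epsilon^2}{\lambda_0}\le\frac1{16}\min\Big\{\frac{\epsilon^2}v,\frac{\epsilon^2}{64M^2}\Big\}\le\max\Big\{\frac Y{16},\frac{Y^2}{1024}\Big\}\le e^{Y/16}-1 .
\]
The fourth bound therefore gives $\omega\le q\epsilon^2e^{Y/16}$. Using $e^x\le1+xe^x$ and Lemma~\ref{lem:moment},
\[
\E e^{p\omega}\le1+pq\,\E[\epsilon^2e^{Y/8}]\le e^{9pqv}.
\]
By Cauchy--Schwarz, $\exp\big(\frac p2\sum_{s\le t}[\epsilon_sz_s-v_sh(z_s)/32+\omega_s(-\epsilon_s)-9v_sq_s]\big)$ is a supermartingale. Ville's inequality finishes the proof.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:offset} and Proposition~\ref{prop:sqrt} (Bregman Radius)}\label{app:main}

\paragraph{Proof sketch}
We run Algorithm~\ref{alg:ftrl} on the noise itself, as a device of the analysis. Its regret inequality replaces the supremum over $u$ by a martingale along its iterates. The retired mass enters with coefficient $-1/(16M^2)$ through \eqref{eq:ftrl} and with coefficient $9/\lambda_0$ through \eqref{eq:potential}, so it cancels. Two rescalings then give the stated form.

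\subsection{Proof of Theorem~\ref{thm:offset}}

Write $S_t=\sum_{s\le t}\epsilon_sx_s$, $\Phi_t(u)=\sum_{s\le t}v_sh(\inner{x_s}u)$ and $\bar\gamma_t^\lambda=\log\det(\II+\lambda^{-1}\sum_{s\le t}v_sx_s\otimes x_s)$.

\paragraph{Step 1: a fixed ball}
Let $r,\ell'>0$ and $\lambda_0\ge144M^2$. Run Algorithm~\ref{alg:ftrl} on the ball of radius $r$ with $m_s=5v_sh(\inner{x_s}\cdot)$, $a_s=v_s$ and $g_s=-\epsilon_s$. Put $z_s=\inner{x_s}{\that_s}$. By \eqref{eq:huber}, $2h(\inner{x_s}{\that_s-u})\le4h(z_s)+4h(\inner{x_s}u)$. Hence \eqref{eq:ftrl} yields, for $\norm u\le r$,
\[
\inner{S_t}u\le9\Phi_t(u)+\frac{\lambda_0r^2}2+\sum_{s=1}^t\big[\epsilon_sz_s+\omega_s(-\epsilon_s)-v_sh(z_s)\big]-\frac{F_t}{16M^2}.
\]
We have $v_sq_s=a_sq_s\le1$. By Lemma~\ref{lem:super} and \eqref{eq:potential}, with probability at least $1-e^{-\ell'}$ the sum is at most $9\bar\gamma_t^{\lambda_0}+9F_t/\lambda_0+64(1+Mr)\ell'$ for all $t$. Since $9/\lambda_0\le1/(16M^2)$, on this event
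\begin{equation}\label{eq:step1}
\inner{S_t}u\le9\Phi_t(u)+\frac{\lambda_0r^2}2+9\bar\gamma_t^{\lambda_0}+64(1+Mr)\ell'\qquad\text{for all }t\text{ and }\norm u\le r .
\end{equation}

\paragraph{Step 2: shrinking the offset}
Let $k=9/\eta$. Condition \eqref{eq:subexp} also holds with $kM$ in place of $M$, and $h_{kM}(z/k)=h_M(z)/k^2$. Apply \eqref{eq:step1} with $(kM,\,144k^2\lambda,\,r/k)$ in place of $(M,\lambda_0,r)$ at the point $u/k$, and multiply by $k$. With probability at least $1-e^{-\ell'}$,
\begin{equation}\label{eq:step2}
\inner{S_t}u\le\eta\Phi_t(u)+\frac{648}\eta\big(\lambda r^2+\bar\gamma_t^\lambda+(1+Mr)\ell'\big)\qquad\text{for all }t\text{ and }\norm u\le r .
\end{equation}

\paragraph{Step 3: all radii}
Use \eqref{eq:step2} with $r=r_j=j/\sqrt\lambda$ and $\ell'=\ell+j$ for every integer $j\ge1$. The failure probabilities sum to less than $\delta$. Because $Mr_j\le j$, the bracket in \eqref{eq:step2} is at most $\bar\xi_t+3j^2+Mr_j\ell$.

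Given $t$ and $u\ne0$, choose
\[
j=\Big\lceil\min\Big\{\sqrt\lambda\norm u,\sqrt{\bar\xi_t}\Big\}\Big\rceil,\qquad\tau=\min\{1,r_j/\norm u\}.
\]
As $\bar\xi_t\ge1$, we have $j^2\le4\bar\xi_t$. Apply \eqref{eq:step2} to $\tau u$, divide by $\tau$, and use $\Phi_t(\tau u)\le\tau\Phi_t(u)$:
\[
\inner{S_t}u\le\eta\Phi_t(u)+\frac{648}\eta\cdot\frac{13\bar\xi_t+Mr_j\ell}\tau .
\]
Finally, $1/\tau\le1+\norm u\sqrt{\lambda/\bar\xi_t}$ and $r_j/\tau=\max\{r_j,\norm u\}\le\norm u+1/M$. The last fraction is thus at most $14\big(\bar\xi_t+\norm u(\sqrt{\lambda\bar\xi_t}+M\ell)\big)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Integrating the definition of a curvature rate twice, and using $e<3$, gives for $z\in\calZ$
\begin{equation}\label{eq:curv}
D_A(z+u,z)\le\tfrac32A''(z)u^2\ \text{ if }|u|\le\tfrac1M,\qquad D_A(z+u,z)\ge\tfrac13A''(z)h(u)\ \text{ if }z+u\in\calZ .
\end{equation}
Let $z_s^\star=\inner{x_s}\tstar$ and $\varepsilon_s^\star=T(y_s)-A'(z_s^\star)$. In an exponential family,
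\begin{equation}\label{eq:mgf}
\log\E[e^{p\varepsilon^\star_s}\mid\calF_{s-1}]=D_A(z_s^\star+p,z_s^\star).
\end{equation}
So $\epsilon_s=w_s\varepsilon_s^\star$ satisfies \eqref{eq:subexp} with $v_s=3w_sv_s^\star$, and then $\bar\xi_t\le3\xi_t$. For $u=\theta-\tstar$, the form of the density and \eqref{eq:curv} give
\[
D_t(\theta)=\Lambda_t(\theta)+\sum_{s=1}^t\epsilon_s\inner{x_s}u,\qquad\sum_{s=1}^tv_sh(\inner{x_s}u)\le9D_t(\theta).
\]
Apply Theorem~\ref{thm:offset} with $\eta=1/18$. The offset is at most $D_t(\theta)/2$, and rearranging gives \eqref{eq:main}. Inequality \eqref{eq:radius} follows from \eqref{eq:level} and $\norm u\le2B$. \qed

\subsection{Proof of Proposition~\ref{prop:sqrt}}

We start with the mixture argument of \citet{chowdhury}. Let $G=\Lambda_t+\frac\nu2\norm\cdot^2$. It differs from $Z_t^\nu$ by an affine function, so $G=\min G+D_{Z_t^\nu}(\cdot,\tilde\theta_t)$. For each $\theta$, the process $e^{-\Lambda_t(\theta)}$ is a supermartingale. Its mixture over $\theta\sim\mathcal N(0,\nu^{-1}\II)$ equals $\exp(-\min G-\Gamma_t^\nu)$. By Ville's inequality, with probability at least $1-\delta$ we have $\min G\ge-\Gamma_t^\nu-\log(1/\delta)$ for all $t$.

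On this event fix $t$ and $\theta\in\calC_t$, drop the index $t$, and write $\kappa=L/\mu$. Let $f(r)=G(\tstar+r(\theta-\tstar))-G(\tstar)$. Then $f(0)=0$, $f(1)\le\rho$ and $f\ge-\zeta$, so $\zeta$ and $\zeta+\rho$ are non-negative. On $[0,1]$ we have $m\le f''\le\kappa m$, where $m=\mu\sum_sw_s\inner{x_s}{\theta-\tstar}^2+\nu\norm{\theta-\tstar}^2$.

Strong convexity gives $-\zeta\le r\rho-\frac m2r(1-r)$, that is, $\frac m2\le\frac\zeta r+\frac{\zeta+\rho}{1-r}$. The infimum over $r\in(0,1)$ yields $m/2\le\tau^2$, where $\tau=\sqrt\zeta+\sqrt{\zeta+\rho}$. Smoothness now gives $-\zeta\le rf'(0)+\kappa\tau^2r^2$. Since $\zeta\le\kappa\tau^2$,
\[
-f'(0)\le\inf_{0<r\le1}\big(\zeta/r+\kappa\tau^2r\big)=2\tau\sqrt{\kappa\zeta}.
\]
The bound follows because $D_{Z_t^\nu}(\theta,\tstar)=f(1)-f'(0)$. By the AM--GM inequality it is at most $2\rho+(1+\sqrt\kappa)^2\zeta\le2\rho+4\kappa\zeta$, which is at most the right side of \eqref{eq:source}. \qed

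\section{Proof of Theorem~\ref{thm:regret} (Regret of the Estimators)}\label{app:regret}

We use App.~\ref{app:lemmas} with $r=B$, and $z_s^\star,\varepsilon_s^\star$ as in App.~\ref{app:main}. Sums run over $s\le t$. Write
\[
\hat z_s=\inner{x_s}{\that_s},\quad\hat v_s=A''(\hat z_s),\quad\Delta_s=\hat z_s-z_s^\star,\quad b_s=A'(\hat z_s)-A'(z_s^\star),\quad J_s=b_s\Delta_s .
\]
Since $J_s=D_A(\hat z_s,z_s^\star)+D_A(z_s^\star,\hat z_s)$, \eqref{eq:curv} and $A''\le L$ give
\begin{equation}\label{eq:J}
(v_s^\star+\hat v_s)h(\Delta_s)\le3J_s,\qquad b_s^2\le LJ_s .
\end{equation}
Let $\mathcal J=\sum_sw_sJ_s\ge0$. By convexity of the losses, $\calR_t\le\bar R:=\mathcal J-\sum_sw_s\varepsilon_s^\star\Delta_s$.

Put $\epsilon_s=w_s\varepsilon_s^\star/2$ and $v_s=w_sv_s^\star$. By \eqref{eq:curv} and \eqref{eq:mgf} these satisfy \eqref{eq:subexp}, and $v_sq_s\le L/\lambda_0\le1$. The number $g_s$ is the midpoint of $w_sb_s/2$ and $-\epsilon_s$. Convexity of $\omega_s$, Lemma~\ref{lem:stability} and \eqref{eq:J} therefore give
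\[
\omega_s(g_s)\le\frac{L\,w_sJ_s}{16\lambda_0}+\frac12\omega_s(-\epsilon_s),\qquad2a_sh(\Delta_s)\le\frac{w_sJ_s}{16}.
\]
At $u=\tstar$ the left side of \eqref{eq:ftrl} is $\bar R/4$. Subtracting $\bar R/8$ from both sides, we obtain
\begin{equation}\label{eq:half}
\frac{\bar R}8\le\frac{\lambda_0B^2}2-\Big(\frac1{16}-\frac L{16\lambda_0}\Big)\mathcal J+\frac12\sum_s\Big[\epsilon_s\frac{\Delta_s}2+\omega_s(-\epsilon_s)\Big]-\frac{F_t}{16M^2}.
\end{equation}
Apply Lemma~\ref{lem:super} with $z_s=\Delta_s/2$ and $\ell'=\ell$, noting that $v_sh(\Delta_s/2)\le\frac32w_sJ_s$. With probability at least $1-\delta$, for all $t$, the third term on the right of \eqref{eq:half} is at most
\[
\frac3{128}\mathcal J+\frac92\sum_sv_sq_s+32(1+MB)\ell .
\]

Let $N=\{s\le t:|\Delta_s|\le1/M\}$. For $s\notin N$ we have $h(\Delta_s)\ge1/(2M^2)$, so \eqref{eq:J} gives $v_sq_s\le6M^2w_sJ_s/\lambda_0$. For $s\in N$ the ratio $\hat v_s/v_s^\star$ lies in $[1/3,3]$, so $a_s\le v_s\le288a_s$. By \eqref{eq:potential},
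\[
\frac92\sum_sv_sq_s\le\frac{27M^2}{\lambda_0}\mathcal J+1296\Big(\gamma_t^\lambda+\frac{F_t}{\lambda_0}\Big).
\]
Insert these bounds into \eqref{eq:half}. The coefficient of $\mathcal J$ is at most $-\frac1{16}+2^{-19}+\frac3{128}+27\cdot2^{-15}<0$. The coefficient of $F_t$ is $1296/\lambda_0-1/(16M^2)<0$. Hence
\[
\calR_t\le8\big(2^{14}\lambda B^2+1296\,\gamma_t^\lambda+32(1+MB)\ell\big),
\]
as claimed. \qed

\section{Proof of Theorem~\ref{thm:lower} (Lower Bound)}\label{app:lower}

Here $A(z)=\log(1+e^z)$ and $D_A(z,0)=\log\cosh(z/2)$. By convexity, $D_A(z,0)\ge|z|/10$ for $|z|\ge1$. Let $\calC$ be the confidence set. We choose the design according to the largest term of $\Xi$, and it suffices to prove (ii) with that term in place of $\Xi$. In each case $A''\le1/4$ gives $\gamma_t^\lambda\le d+\ell$, and $\lambda B^2\le\max\{B^2,2d\}$. These two facts imply (i).

\paragraph{Case 1: $B\ell$ is largest}
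Take $\lambda=1$, and query $e_1$ exactly $t=\lfloor\log_2(1/\delta)\rfloor-1$ times. Then $\ell/2\le t\le2\ell$. Let $\tstar=0$ and $\theta=Be_1$. Every outcome has probability $2^{-t}$ under $\Prob_0$, so
\[
\Prob_0(\theta\in\calC)\ge2^{-t}\,\Prob_\theta(\theta\in\calC)\ge2\delta(1-\alpha)>\delta .
\]
Moreover $D_t(\theta)\ge tB/10\ge B\ell/20$.

\paragraph{Case 2: $B\sqrt d$ is largest}
Then $B\ge\sqrt d$. Take $\lambda=1$, query each of $e_1,\dots,e_d$ once, and let $\tstar=0$. Let $Q=\{\pm B/\sqrt d\}^d\subset\Theta$. By the symmetry of the logistic function, $\Prob_0$ is the average of $\Prob_\theta$ over $\theta\in Q$. Each of these measures gives probability at least $1-\alpha$ to the event $\calC\cap Q\ne\emptyset$, and therefore so does $\Prob_0$. Every $\theta\in Q$ has $D_t(\theta)\ge B\sqrt d/10$.

\paragraph{Case 3: $d$ is largest}
This is the classical hypercube argument. Now $B\le\sqrt d$. Let $\lambda=n=\lceil d/B^2\rceil$ and $b=1/\sqrt n$, and query each $e_i$ exactly $n$ times. Let $p_\pm$ be the law of the data at one coordinate under the value $\pm b$. In either direction their Kullback--Leibler divergence is $nb\tanh(b/2)\in[\tanh(1/2),1/2]$. By Pinsker's inequality, $\sum\min\{p_+,p_-\}\ge1/2$.

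Draw $\tstar$ uniformly from $\{\pm b\}^d\subset\Theta$, then draw the data, and then draw $\theta$ from the posterior. The pair $(\theta,\text{data})$ has the same law as $(\tstar,\text{data})$, so $\theta\in\calC$ with probability at least $1-\alpha$. In each coordinate, $\theta$ and $\tstar$ differ with probability
\[
\sum\frac{p_+p_-}{p_++p_-}\ge\frac12\sum\min\{p_+,p_-\}\ge\frac14 .
\]
By Markov's inequality for the number of agreeing coordinates, they differ in at least $d/8$ coordinates with probability at least $1/7$. In that case $D_t(\theta)\ge d\tanh(1/2)/8$. Both events hold with probability at least $1/7-\alpha>\delta$. The same then holds conditionally on some value of $\tstar$. \qed

\section{Regret Consequences for Bandits}\label{app:bandit}

\begin{proof}[Proof of Corollary~\ref{cor:bandit}]
Work on the event, of probability at least $1-3\delta$, on which coverage and Theorems~\ref{thm:main} and~\ref{thm:regret} hold. Fix $t$. By these theorems and \eqref{eq:curv}, there is a number $\beta\le C\beta_t$ such that
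\begin{equation}\label{eq:bandit}
\sum_{j\le s}v_j^\star h(\inner{x_j}u)+\frac\lambda2\norm u^2\le\beta\qquad\text{for all }0\le s\le t\text{ and }u\in\calC_s-\tstar .
\end{equation}
Let $V_s=\lambda\II+\sum_{j\le s}v_j^\star x_j\otimes x_j$, and let $\tstar+u_s\in\calC_{s-1}$ be the optimistic parameter in round $s$. By \eqref{eq:huber} and \eqref{eq:bandit}, $\norm{u_s}^2_{V_{s-1}}\le\beta':=2(1+2MB)\beta$. As $\lambda\ge L$, each term $v_s^\star\norm{x_s}^2_{V_{s-1}^{-1}}$ is at most $1$, and so
\begin{equation}\label{eq:epl}
\sum_{s\le t}v_s^\star\norm{x_s}^2_{V_{s-1}^{-1}}\le2\sum_{s\le t}\log\big(1+v_s^\star\norm{x_s}^2_{V_{s-1}^{-1}}\big)=2\gamma_t^\lambda .
\end{equation}

Call round $j$ \emph{good} if $2MB\le1$ or $M^2\beta'\norm{x_j}^2_{V_{j-1}^{-1}}\le1$. By \eqref{eq:epl}, at most $2M^2\beta'\gamma_t^\lambda/\mu$ rounds are not good. Each of them costs at most $2LB$, which gives the second term of the corollary. If $2MB\le1$, there are no such rounds.

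Define $W_s$ like $V_s$, but summing over good rounds only. For good $j\le s$ we have $|\inner{x_j}{u_s}|\le1/M$, so $h$ is quadratic there and \eqref{eq:bandit} gives $\norm{u_s}^2_{W_{s-1}}\le2\beta$. In a good round $s$, optimism gives $0\le\inner{x_\star-x_s}\tstar\le\inner{x_s}{u_s}\le1/M$. Hence $A''\le e\sqrt{v_\star v_s^\star}$ between $\inner{x_s}\tstar$ and $\inner{x_\star}\tstar$, and the regret of this round is at most
\[
e\sqrt{v_\star v_s^\star}\,\inner{x_s}{u_s}\le e\sqrt{2\beta v_\star v_s^\star}\,\norm{x_s}_{W_{s-1}^{-1}} .
\]
The argument for \eqref{eq:epl} also bounds the sum of $v_s^\star\norm{x_s}^2_{W_{s-1}^{-1}}$ over good rounds by $2\gamma_t^\lambda$. By Cauchy--Schwarz, the good rounds contribute at most $2e\sqrt{v_\star t\beta\gamma_t^\lambda}$.
\end{proof}

\end{document}
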